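# Optimal Inference on Realized Ancestry under Linkage with an Unknown Pedigree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestry is inherited in tracts, whose distribution depends on a pedigree that is usually unknown. We show that, asymptotically, the fraction of a chromosome pair inherited from each of $K$ populations can be inferred as accurately as if the pedigree were known. We assume recombination without interference and $M$ equally spaced, unphased markers that are independent given local ancestry. Their allele frequencies are known and are drawn independently from a known distribution.

Let $\eta$ be the information per marker and $R$ the number of ancestry switches. If $\mathbb ER\ge1$, our estimator has root mean squared error of order $\sqrt{\mathbb ER}/(M\eta)$, compared with $(M\eta)^{-1/2}$ for unlinked markers. Its risk is $1+o(1)$ times that of the Bayes estimator that knows the pedigree. This holds uniformly over all pedigrees for which generations times map length is smaller than $M\eta$ by a fixed power of $\log M$. Tracts too short to be detected are accounted for by thinning the markers and extrapolating to marker distance zero.

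A bootstrap then gives a test for predominant single-population ancestry with asymptotic level $\alpha$, uniformly over these pedigrees. When the relevant switches are numerous, the test attains the asymptotic power envelope.

## 1 Introduction

The Admixture Model (Pritchard et al., 2000; Alexander et al., 2009) assigns the alleles of an individual independently to $K$ ancestral populations. With $M$ markers, ancestry proportions are estimated with an error of order $M^{-1/2}$ (see Pfaffelhuber and Rohde, 2022). In this model, Dette et al. (2026) construct a bootstrap test of whether one proportion exceeds a threshold above one half. They motivate their thresholds by pedigrees and ask whether the theory extends to linked markers.

Linkage changes the target. Suppose that three grandparents come from one population and the fourth from another. On a chromosome of length $\ell$ Morgans, nothing is inherited from the fourth with probability $e^{-\ell}/2$. Hence no marker density reveals the expected proportion $3/4$. What the markers can reveal is the *realized* proportion, and this is the quantity we study.

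Linkage also offers a gain. Inside a long tract the ancestry is nearly certain, and only the endpoints remain to be located. However, some tracts are too short to be detected. Their contribution depends on the pedigree, which may have a number of free labels exponential in its depth, and the ancestry process is in general not Markovian (Donnelly, 1983; Gravel, 2012; Liang and Nielsen, 2014). The question is how much of the gain is available when the pedigree is unknown.

Several lines of work are related. The Linkage Model of Falush et al. (2003) treats local ancestry as a Markov chain. Local ancestry methods (Price et al., 2009; Maples et al., 2013) also use a parametric description of the tracts, and their output is often averaged along the genome. We are not aware of an error bound for such averages that is uniform over pedigrees. Filtering of slowly switching chains (Khasminskii and Zeitouni, 1996) and corrections for missed events (Hawkes et al., 1990) likewise rely on a specified Markov model. Zhang (2005) gives information bounds for sums of latent variables in the independent case.

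For a bounded number of switches, an error of order $1/M$ is familiar from change-point theory (Ibragimov and Has'minskii, 1981). With many change points, those that are detectable can be localized at the optimal rate (Verzelen et al., 2023). Estimating a proportion requires more, because the undetectable tracts contribute a bias that accumulates over the chromosome.

We show that, to first order, nothing is lost. The assumptions are equally spaced markers, independent allele frequencies from a known distribution, linkage equilibrium within populations and no crossover interference. The expected number $G$ of crossovers on the two lines of descent must satisfy $(1+G)\lceil\log M\rceil^{34}\le M\eta$, where $\eta$ measures the differentiation per marker. Up to the logarithmic factor, this is the whole range in which $\sqrt G/(M\eta)$ improves on $(M\eta)^{-1/2}$. Theorem 1 shows that one estimator matches the Bayes risk of every such pedigree, including the constant, provided at least one switch is expected. Theorem 2 gives the corresponding test.

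The construction reruns a local ancestry estimator on thinned marker sets and extrapolates. Degrading the data in order to extrapolate a bias away is the idea of SIMEX (Cook and Stefanski, 1994), a relative of Richardson extrapolation. The main new ingredient is Lemma 3.5. It shows that the bias is an analytic function of the marker distance, with a bound that depends on the depth of the pedigree but not on its size.

Section 2 defines the model. Section 3 contains the hypotheses, the algorithm and the proofs. Section 4 discusses limitations.

## 2 The Pedigree Model

We consider one pair of chromosomes of map length $\ell$. The local ancestry at a position is an unordered pair of populations, and $\mathcal S$ denotes the set of these pairs. For $s\in\mathcal S$, let $h_k(s)\in\{0,\frac12,1\}$ be the share of population $k$ in $s$.

**Definition 2.1 (Ancestry process).** For each $v$ in a finite set, let $N_v$ be a Poisson process of rate $r$ on $[0,\ell]$. Let $Y_v$ be a stationary discrete-time Markov chain with finite state space and transition matrix $\Gamma_v$. All these processes are independent. Put $\omega_v(x)=Y_v(N_v(x))$. The ancestry process is
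$$Z(x)=f(\omega(x))\in\mathcal S,$$
where $f$ is computed by a decision tree of depth at most $D$. That is, $f$ queries at most $D$ distinct coordinates, choosing each one on the basis of the previous answers. We write $G=Dr\ell$.

Every pedigree with non-admixed founders has this form under Haldane's model of recombination. The coordinates $v$ are the meioses and $r=1$. The variable $\omega_v(x)\in\{0,1\}$ indicates the transmitted chromosome and flips at each crossover. To find $Z(x)$, one follows two lines of descent back to the founders. If no line contains more than $g$ meioses, then $D=2g$. Loops and arbitrary founder labels are allowed. The Linkage Model is also covered, with one coordinate per chromosome copy and $D=2$.

The marker data satisfy the following assumption.

**(A1)** The markers lie at $x_m=m\Delta$, $m=1,\dots,M$, where $\Delta=\ell/M$. Their arrays $p_m$ of allele frequencies are observed, i.i.d. with a known law $\mu$, and independent of $\omega$. Given $\omega$ and the frequencies, the unphased genotypes $X_m$ are independent. Each consists of one independent allele from each of the two populations in $Z_m:=Z(x_m)$.

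Thus, given $\omega$, the observations $O_m=(p_m,X_m)$ are independent with known laws $P_{Z_m}$. We use the same symbols for laws and densities. The *realized ancestry* is $Q=(Q_1,\dots,Q_K)$, where
$$Q_k=\frac1M\sum_{m=1}^M h_k(Z_m).$$
An index $\tau$ is a *switch* of type $ss'$ if $Z_\tau=s\ne s'=Z_{\tau+1}$. Let $R_{ss'}$ be the number of such switches, and let $R=\sum_{s\neq s'}R_{ss'}$.

## 3 Testing Realized Single-Population Ancestry

### 3.1 The Hypothesis Test

With $d_\infty=\max_kQ_k$ and a threshold $\varepsilon>\frac12$, we consider
$$H_0(\varepsilon):d_\infty\le\varepsilon\qquad\text{vs.}\qquad H_1(\varepsilon):d_\infty>\varepsilon .$$
Since $d_\infty$ is random, it may rarely fall near a given threshold. Error control at a single threshold would then be a weak requirement. We therefore control the probability of a false rejection at *any* threshold $\varepsilon\ge\varepsilon_0$, where $\varepsilon_0>\frac12$ is fixed. Probabilities refer to both recombination and marker data.

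Put $\lambda=\lceil\log M\rceil$ and $H_{ss'}=-\log\int\sqrt{P_sP_{s'}}$. We make two further assumptions.

**(A2)** For a known $\eta\in(0,1]$ and a fixed constant $C_0$, we have $\eta\le H_{ss'}\le C_0\eta$ for all $s\ne s'$.

**(A3)** $(1+G)\lambda^{34}\le M\eta$.

**Remark 3.1 (Discussion of assumptions).** For a fixed $\mu$, (A2) follows from the positivity and identifiability assumptions of Dette et al. (2026). Indeed, distinct pairs $s$ then have distinct expected genotypes and mutually absolutely continuous laws. We also allow $\eta\to0$, which describes weak differentiation. Assumption (A3) concerns the average distance between crossovers. No minimal tract length is assumed, and $G$ need not be known.

### 3.2 The Algorithm

Set
$$L=2\lceil\lambda^2/\eta\rceil,\qquad J=\lambda^6,\qquad n=4\lambda^2,\qquad w=nJL .$$
By (A3), $w=o(M)$, and we take $M$ large throughout.

Let $\mathcal Z$ be the set of paths $z=(z_{-L},\dots,z_L)$ with at most one switch. Let $\mathcal Z_{ss'}\subset\mathcal Z$ consist of those with a switch of type $ss'$. For a window $o$ of $2L+1$ observations, let $\Pi(\cdot\mid o)$ be the posterior under the uniform prior on $\mathcal Z$. If all likelihoods vanish, we use the prior. Define
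$$\varphi(o)=\sum_{z\in\mathcal Z}h_k(z_0)\,\Pi(z\mid o),\qquad \varphi_m^{(t)}=\varphi\big((O_{m+it})_{i=-L}^{L}\big).$$
Thus $\varphi_m^{(t)}$ estimates $h_k(Z_m)$ from every $t$-th marker. We often suppress the index $k$.

The error accumulated around a switch $\tau$ is
$$e_\tau=\sum_{m=\tau-L+1}^{\tau+L}\big(\varphi_m^{(1)}-h(Z_m)\big).$$
It involves only the $2L$ markers on either side of the switch. We write $e_{ss'}$ for a variable with the law of $e_\tau$ when these markers have state $s$ on the left and $s'$ on the right. This law can be simulated.

**Algorithm 1 (Thinning-Extrapolation Bootstrap Test).** Carry out Steps 1–4 for each $k$.

1. Choose $\beta_1,\dots,\beta_n$ minimizing $\sum_j|\beta_j|$ subject to
$$\sum_j\beta_j=0,\qquad \sum_j\beta_j(jJ)^i=1\quad(i=2,\dots,\lambda).\tag{1}$$

2. For $w<m\le M-w$, compute
$$\psi_m=\varphi_m^{(1)}-\sum_{j=1}^n\beta_j\varphi_m^{(jJ)}.$$
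Put $\psi_m=\psi_{w+1}$ for $m\le w$ and $\psi_m=\psi_{M-w}$ for $m>M-w$. Set $\hat Q_k=M^{-1}\sum_m\psi_m$.

3. In each of the consecutive unthinned windows centred at $L+1,3L+1,5L+1,\dots$, find a posterior mode of the central state. Let $\hat R_{ss'}$ count the transitions from $s$ to $s'\neq s$ in this sequence, and let $\hat R$ be their total.

4. Let $U^*$ be the sum of $\hat R_{ss'}$ copies of $e_{ss'}$ for each type $ss'$, all independent. Let $\xi_k$ be its $(1-\alpha)$-quantile given the data. Put
$$B_k=\hat Q_k-\frac{\xi_k+\delta}{M},\qquad \delta=\frac{\sqrt{1+\hat R}}{\lambda\eta}.$$

5. Reject $H_0(\varepsilon)$ if $\max_kB_k>\varepsilon$.

The algorithm uses no information about the ancestry process.

### 3.3 Theoretical Results

Assumptions (A1)–(A3) are in force throughout. The numbers $K$, $C_0$, $\varepsilon_0$ and $\alpha\in(0,1)$ are fixed, and constants $c,C>0$ depend only on them. Everything else may vary with $M$, and all bounds are uniform over the admissible models. A quantity is *negligible* if it is $O(M^{-a})$ for every $a>0$.

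Put $\rho=G/M$ and $\theta=1/(\lambda^2\eta)$. Since $L\le4\lambda^2/\eta$, assumption (A3) gives
$$\rho w\le16\lambda^{-24},\qquad \rho w^3\le C\theta^2,\qquad w/J^2\le16\theta,\qquad L^2/w\le\theta.\tag{2}$$
Let $\mathcal F_a$ be generated by $(\omega(x))_{x\le a\Delta}$ and $O_1,\dots,O_a$. The ancestry cannot change until one of the currently queried coordinates changes. Hence
$$\mathbb P\big(\text{there is a switch in }\{a,\dots,a+j-1\}\mid\mathcal F_a\big)\le j\rho.\tag{3}$$

The first auxiliary result shows that the extrapolation weights are small. The comparison of norms in its proof goes back to Ehlich and Zeller (1964).

**Lemma 3.2.** *The system (1) has a solution with $\sum_j|\beta_j|\le1/(4J^2)$.*

*Proof.* Let $P$ be a polynomial of degree at most $\lambda$, and let $\|\cdot\|$ be the supremum norm on $[0,nJ]$. Markov's inequality for polynomials states that
$$\|P'\|\le \frac{2\lambda^2}{nJ}\|P\|=\frac{\|P\|}{2J}.$$
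Each point of the interval is within $J$ of a node $jJ$, $1\le j\le n$. Therefore $\|P\|\le2\max_j|P(jJ)|$. If $P'(0)=0$, then
$$|P(1)-P(0)|\le\tfrac12\|P''\|\le\frac{1}{4J^2}\max_j|P(jJ)|.$$
By the Hahn–Banach theorem, there are weights with the stated bound such that $P(1)-P(0)=\sum_j\beta_jP(jJ)$ for all these $P$. This is (1). ∎

The second result shows that a single switch causes essentially no bias. Its proof uses the symmetry behind the unbiasedness of the estimator of Pitman (1939).

**Lemma 3.3.** *(a) Suppose that a window is generated from $z\in\mathcal Z$. The expected posterior probability that the central state is not one of the values of $z$ is negligible. In particular, $\mathbb E_z|\varphi-h(z_0)|$ is negligible for constant $z$.*

*(b) $\mathbb Ee_{ss'}$ is negligible.*

*Proof.* For $z,z'\in\mathcal Z$ with Hamming distance $d(z,z')$,
$$\Lambda(z,z'):=\mathbb E_z\Pi(z'\mid O)=\int\frac{P_zP_{z'}}{\sum_{y\in\mathcal Z}P_y}\le\int\sqrt{P_zP_{z'}}\le e^{-\eta d(z,z')}.\tag{4}$$
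Since $|\mathcal Z|\le CM$ and $\eta L/2\ge\lambda^2$, the paths with $d(z,z')\ge L/2$ have negligible expected posterior mass. Every $z'\in\mathcal Z$ is constant on $\{-L,\dots,0\}$ or on $\{0,\dots,L\}$. This proves (a).

The $2L$ windows in $e_{ss'}$ run through $\mathcal Z_{ss'}$ exactly once, so
$$\mathbb Ee_{ss'}=\sum_{z\in\mathcal Z_{ss'}}\sum_{z'\in\mathcal Z}\Lambda(z,z')\big(h(z'_0)-h(z_0)\big).$$
The terms with $z'\in\mathcal Z_{ss'}$ cancel, because $\Lambda$ is symmetric. It remains to show that $d(z,z')>L$ if $z'\notin\mathcal Z_{ss'}$ and $z'_0\ne z_0$.

By reflection, assume $z_0=s$, so that $z=s$ on the left half. If $z'$ is constant on the left half, the paths differ on all of it. Otherwise $z'$ is constant on the right half. If $z'_0\ne s'$, the paths differ on the whole right half. If $z'_0=s'$, then $z'$ does not start in $s$, and they differ on the whole left half. ∎

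Next we identify the variance constant. Consider $w+1$ markers with exactly one switch, of known type $ss'$, whose position $\tau$ is uniform on $\{1,\dots,w\}$. The Bayes risk for locating it is
$$\kappa_{ss'}=\mathbb E\big(\mathbb E[\tau\mid O]-\tau\big)^2 .$$

**Lemma 3.4.** *We have $c\eta^{-2}\le\kappa_{ss'}\le C\eta^{-2}$. The fourth moments of $\mathbb E[\tau\mid O]-\tau$ and of $e_{ss'}$ are at most $C\eta^{-4}$. Moreover,*
$$\mathbb Ee_{ss'}^2=\big(h(s)-h(s')\big)^2\kappa_{ss'}+O(\theta^2).$$

*Proof.* Let $\hat\tau$ be a maximum likelihood estimator. Given $\tau$, the square root of the likelihood ratio of $\tau+j$ to $\tau$ is a nonnegative supermartingale in $j\ge0$, with mean at most $e^{-\eta j}$. The same holds for $\tau-j$. The maximal inequality gives $\mathbb P(|\hat\tau-\tau|\ge j)\le2e^{-\eta j}$. Thus
$$\|\mathbb E[\tau\mid O]-\tau\|_4\le2\|\hat\tau-\tau\|_4\le C/\eta .$$
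For $j=\lceil1/\eta\rceil$, the laws under $\tau$ and $\tau+j$ have Hellinger affinity at least $e^{-2C_0}$. By Le Cam's two-point bound, the quadratic risks of any estimator at these positions sum to at least $j^2e^{-4C_0}/4$. Averaging over $\tau$ gives the lower bound on $\kappa_{ss'}$.

Put $\varphi_m^\circ=\mathbb E[h(Z_m)\mid O]$ and
$$e^\circ=\sum_{m=1}^{w+1}\big(\varphi_m^\circ-h(Z_m)\big)=\big(h(s)-h(s')\big)\big(\mathbb E[\tau\mid O]-\tau\big).$$
Fix $\tau$ with $2L\le\tau\le w+1-2L$. We compare $e^\circ$ with $e_\tau$ term by term, noting that (4) also holds for the posterior of $\tau$.

Suppose first that the window around $m$ contains at least $L/2$ markers on each side of the switch. Paths in $\mathcal Z\setminus\mathcal Z_{ss'}$ then differ from the truth at $L/2$ or more markers. So do the paths whose switch lies outside the window. After these negligible parts are removed and the posteriors renormalized, the two posteriors coincide. Hence $\mathbb E_\tau|\varphi_m^{(1)}-\varphi_m^\circ|$ is negligible.

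For every other $m$, the true state is constant within distance $L/2$ of $m$. Under either prior, a path with the wrong state at $m$ differs from the truth at $L/2$ or more markers. The corresponding terms of both sums are therefore negligible in mean.

Thus $e^\circ-e_\tau$ is negligible in mean. Being bounded by $CM$, it is negligible in every fixed moment. The excluded values of $\tau$ have probability at most $4L/w=\lambda^{-8}$. This gives $\mathbb Ee_{ss'}^4\le C\eta^{-4}$. By the Cauchy–Schwarz inequality, it also gives $|\mathbb Ee_{ss'}^2-\mathbb E(e^\circ)^2|\le C\lambda^{-4}\eta^{-2}=C\theta^2$. ∎

The following lemma is the key step. It includes windows with arbitrarily many switches, for which the prior defining $\varphi$ is wrong.

**Lemma 3.5.** *If $w<m\le M-w$ and $0\le a<m-w$, then $|\mathbb E[\psi_m-h(Z_m)\mid\mathcal F_a]|$ has a deterministic negligible bound.*

*Proof.* By the tower property, we may take $a=m-w-1$. For $z\in\mathcal S^{2L+1}$, put $F(z)=\mathbb E_z\varphi-h(z_0)$ if $z$ is not constant, and $F(z)=0$ otherwise. Then $|F|\le1$. For real $0\le t\le nJ$, define
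$$u(t)=\mathbb E\Big[F\big((Z(x_m+it\Delta))_{i=-L}^L\big)\,\Big|\,\mathcal F_a\Big].$$
For positive integers $t$, Lemma 3.3(a) shows that $u(t)$ differs negligibly from $\mathbb E[\varphi_m^{(t)}-h(Z_m)\mid\mathcal F_a]$. Since $\sum_j\beta_j=0$, it suffices to bound
$$u(1)-\sum_j\beta_ju(jJ).\tag{5}$$

*Step 1: analytic continuation.* Run the decision tree at the loci $x_m+it\Delta$ for $i=-L,\dots,L$, and record all answers. Such a record prescribes the values of certain coordinates at certain loci. By independence and the Markov property, its conditional probability is a product with one factor per query.

The factor for coordinate $v$ is an entry of the matrix $\exp\{yr(\Gamma_v-I)\}$. Here $y$ is the distance to the last locus at which $v$ was queried, or to $a\Delta$ if there is none. The row is the value of the coordinate there, and the column is the new answer. For a fixed record, each $y$ is affine in $t$. Hence $u$ is a finite sum of entire functions.

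We claim that
$$|u(t)|\le C\qquad\text{for all complex } |t|\le1/(\rho L).\tag{6}$$
In the maximum absolute row sum norm, for complex $y$,
$$\|\exp\{yr(\Gamma_v-I)\}-I\|\le e^{2r|y|}-1 .$$
On the disc in (6), every $y$ that occurs satisfies $Dr|y|\le2$, because $\rho(w+1)\le1$. Therefore the absolute weights of all completions of a partial run at one locus sum to at most $e^4$. This bounds the contribution of the first locus.

At a later locus, the tree repeats its previous queries for as long as it receives the previous answers. These queries have $y=t\Delta$. The run that repeats all answers has absolute weight at most $e^{2\rho|t|}$. The runs that first deviate at a specified query have total absolute weight at most
$$e^{2\rho|t|}\big(e^{2\rho|t|/D}-1\big)e^4 .$$
There are at most $D$ such queries, and $\rho|t|\le1/L$. So, whatever the earlier record, the total absolute weight at this locus is at most $1+C/L$. It follows that $|u(t)|\le e^4(1+C/L)^{2L}$, which proves (6).

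*Step 2: the first two coefficients.* Clearly $u(0)=0$. Let $\gamma_{ss'}$ be the intensity, given $\mathcal F_a$, of a jump of $Z$ from $s$ to $s'$ at $x_m$. These intensities sum to at most $Dr$.

Keep the model fixed and let $t\downarrow0$. Each path in $\mathcal Z_{ss'}$ has conditional probability $t\Delta\gamma_{ss'}+O(t^2)$, wherever its switch is. Paths with more switches have probability $O(t^2)$. Hence
$$u'(0)=\Delta\sum_{s\ne s'}\gamma_{ss'}\sum_{z\in\mathcal Z_{ss'}}F(z)=\Delta\sum_{s\ne s'}\gamma_{ss'}\,\mathbb Ee_{ss'} .$$
This is negligible by Lemma 3.3(b).

*Step 3: extrapolation.* By (1), the Taylor terms of orders $2,\dots,\lambda$ cancel in (5). By (6) and Cauchy's estimates, the terms of higher order sum to at most $C(\rho w)^{\lambda+1}$ in absolute value on $[0,nJ]$. This is negligible by (2), and $\sum_j|\beta_j|\le1$. ∎

Call a switch $\tau$ *isolated* if $2w\le\tau\le M-2w$ and no other switch lies within distance $4L$. Let $R^{\rm iso}_{ss'}$ and $R^{\rm iso}$ be the corresponding counts.

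**Lemma 3.6.** *With probability tending to one, $\hat R_{ss'}\ge R^{\rm iso}_{ss'}$ for all types, and*
$$\hat R-R^{\rm iso}\le2(R-R^{\rm iso})\le2\lambda^{-4}R .$$

*Proof.* By Lemma 3.3(a), outside an event of negligible probability, every window of Step 3 with at most one switch returns a state that occurs in it. An isolated switch then produces exactly one transition, of the correct type. Every other transition involves a window containing a non-isolated switch, and each window takes part in at most two transitions. This proves all but the last inequality.

By (3), the probability of a switch within $2w$ of an end tends to zero. Also by (3), among the first $2^i$ switches the expected number followed by another within distance $4L$ is at most $4L\rho2^i$. Apply Markov's inequality for each of the $O(\lambda)$ possible ranges $2^{i-1}<R\le2^i$. The last inequality fails with probability at most $C\lambda^5L\rho+o(1)=o(1)$. ∎

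We can now state the main results. Define
$$\sigma_k^2=\sum_{s\ne s'}\big(h_k(s)-h_k(s')\big)^2\kappa_{ss'}R_{ss'} .$$

**Theorem 1.** *Assume (A1)–(A3), and let $M$ be sufficiently large.*

*(a) For each $k$, and every estimator $\tilde Q_k$, which may depend on the true ancestry model,*
$$M^2\,\mathbb E(\hat Q_k-Q_k)^2\le\mathbb E\sigma_k^2+\frac{C(1+\mathbb ER)}{\lambda^2\eta^2},\qquad M^2\,\mathbb E(\tilde Q_k-Q_k)^2\ge\mathbb E\sigma_k^2-\frac{C(1+\mathbb ER)}{\lambda^2\eta^2}.$$

*(b) If $\mathbb ER\ge1$, then*
$$\mathbb E\|\hat Q-Q\|^2\le\Big(1+\frac{C}{\log^2M}\Big)\,\mathbb E\big\|\mathbb E[Q\mid O_1,\dots,O_M]-Q\big\|^2 ,$$
*and both risks lie between $c\,\mathbb ER/(M\eta)^2$ and $C\,\mathbb ER/(M\eta)^2$.*

*Proof.* Fix $k$ and let $U=\sum_{\tau\text{ isolated}}e_\tau$. Given $\omega$, these summands involve disjoint sets of markers. They are therefore independent, with the laws of the corresponding $e_{ss'}$. We establish two claims.

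**Claim 1.** *The remainder $T=M(\hat Q_k-Q_k)-U$ satisfies*
$$\mathbb ET^2\le C\theta^2(1+\mathbb ER)\qquad\text{and}\qquad T=o_{\mathbb P}\big(\lambda\theta\sqrt{1+R}\big).$$

*Proof of Claim 1.* Write $T=\sum_mW_m$, where
$$W_m=\psi_m-h(Z_m)-e_m\mathbf 1\{m\text{ is an isolated switch}\}.$$
We group these terms with the hat functions $\chi_b(m)=(1-|m/w-b|)_+$. For integers $4\le b\le M/w-4$, put $V_b=\sum_m\chi_b(m)W_m$. Isolated switches are more than $4L$ apart and $|e_\tau|\le2L$, so $|V_b|\le Cw$.

The difference $T-\sum_bV_b$ involves only markers within $6w$ of the ends, and it is also bounded by $Cw$. Given that there is no switch among these markers, it is negligible in mean square by Lemma 3.3(a). By (3) and (2), its second moment is at most $C\theta^2$.

The variable $V_b$ is $\mathcal F_{(b+2)w}$-measurable. Its conditional mean given $\mathcal F_{(b-2)w}$ is negligible. For the terms $\psi_m-h(Z_m)$ this is Lemma 3.5. For the terms $e_m$ it follows from Lemma 3.3(b), after conditioning also on $\omega$.

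Let $n_b$ be the number of switches in $[(b-2)w,(b+2)w)$. Condition on $\omega$ and $\mathcal F_{(b-2)w}$. By Lemma 3.3(a), each term $\varphi_m^{(t)}-h(Z_m)$ whose window spans no switch is negligible in mean square. If $n_b=0$, there are no other terms.

Suppose that $n_b=1$, with the switch at $\tau$. At most $2tL\le2w$ windows of spacing $t$ span it. The thinned windows among them contribute at most $2w\sum_j|\beta_j|\le C\theta$, by Lemma 3.2 and (2). The unthinned ones contribute only if $\tau$ is within $L$ of the support of $\chi_b$. In that case $\tau$ is isolated, and together with the term $-\chi_b(\tau)e_\tau$ they give
$$\Big|\sum_{m=\tau-L+1}^{\tau+L}\big(\chi_b(m)-\chi_b(\tau)\big)\big(\varphi_m^{(1)}-h(Z_m)\big)\Big|\le\frac{2L^2}{w}\le2\theta .$$

Put $\pi_b=\mathbb P(n_b\ge1\mid\mathcal F_{(b-2)w})$. Applying (3) after the first switch gives $\mathbb P(n_b\ge2\mid\mathcal F_{(b-2)w})\le4\rho w\pi_b$. Combining the three cases with $\rho w^3\le C\theta^2$, we obtain
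$$\mathbb E[V_b^2\mid\mathcal F_{(b-2)w}]\le C\theta^2\pi_b+\text{negligible}.\tag{7}$$

Now restrict $b$ to one residue class modulo $4$. The $V_b$ are then martingale differences up to negligible terms, and $\sum_b\mathbf 1\{n_b\ge1\}\le R$. With $S=\sum_b\pi_b$ we have $\mathbb ES\le\mathbb ER$. So (7), summed over the four classes, gives the first assertion.

For the second assertion, successive conditioning gives
$$\mathbb E\exp\Big((1-e^{-1})S-\sum_b\mathbf 1\{n_b\ge1\}\Big)\le1 .$$
Hence $S\le2R+2\lambda^{1/3}$ with probability tending to one. For $i\ge0$, stop the martingale before the running sum of the predictable variables $\pi_b$ exceeds $2^i$. By (7) and Chebyshev's inequality,
$$\mathbb P\Big(\Big|\sum_bV_b\Big|>\lambda^{2/3}\theta\,2^{i/2},\ S\le2^i\Big)\le C\lambda^{-4/3}.$$
Since $S\le M$, only $O(\lambda)$ values of $i$ are needed. A union bound shows that $|\sum_bV_b|\le C\lambda^{5/6}\theta\sqrt{1+R}$ with probability tending to one. △

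For the lower bound, cut $[x_1,x_M]$ into consecutive blocks of length $w\Delta$ and one shorter remainder. Call a jump of $Z$ in a block *clean* if none of the coordinates queried just before or just after it has another Poisson point in that block. A clean jump is the only jump in its block, and so it produces a switch. Let $R^{\rm cl}\le R$ be the number of clean jumps.

**Claim 2.** *We have $\mathbb E(R-R^{\rm cl})\le C\rho w(1+\mathbb ER)$. Moreover, there is a $\sigma$-field $\mathcal G$, generated by variables of the ancestry process, that determines the blocks with a clean jump, the types of these jumps and the path outside these blocks. Given $\mathcal G$, the clean jumps are independent and uniform in their blocks.*

*Proof of Claim 2.* The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for nonnegative measurable $F$,
$$\mathbb E\sum_{x\in N_v}F(x,N_v)=r\int_0^\ell\mathbb EF(x,N_v\cup\{x\})\,dx .$$
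Add a point $x$ to $N_v$. By stationarity of the chains, the resulting pair $(\omega(x-),\omega(x))$ is independent of the original Poisson processes. This pair determines whether $Z$ jumps, and it determines the at most $2D$ queried coordinates. These have another point in the block with probability at most $2\rho w$.

So the expected number of non-clean jumps in the blocks is at most $2\rho w$ times the expected number of all jumps there. Hence it is at most $4\rho w\,\mathbb ER^{\rm cl}$. The remainder interval contains at most $\rho w$ jumps on average. Every switch requires a jump, which proves the first assertion.

Next, reveal all chains $Y_v$ and the number of points of each $N_v$ in each block and in the two leftover intervals. This determines $\omega$ at the left end of every block. A block has a clean jump caused by $v$ exactly when the following conditions hold.

- The process $N_v$ has exactly one point in the block.
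- The tree gives different outputs for the left-end configuration and for that configuration with $v$ updated.
- No other coordinate queried in these two runs has a point in the block.

These conditions depend only on what has been revealed. Given this information, the Poisson points in the blocks are independent and uniform. Let $\mathcal G$ reveal, in addition, the positions of all points other than the clean jumps. △

We now prove (a). Given $\mathcal G$, the blocks with a clean jump are independent copies of the experiment in Lemma 3.4. Therefore
$$M^2\,\mathbb E(\tilde Q_k-Q_k)^2\ge\mathbb E\operatorname{Var}(MQ_k\mid\mathcal G,O)\ge\mathbb E\sigma_k^2-C\eta^{-2}\,\mathbb E(R-R^{\rm cl}).$$
Claim 2 and (2) give the lower bound. By Lemmas 3.3(b) and 3.4,
$$\mathbb EU^2\le\mathbb E\sigma_k^2+C\theta^2(1+\mathbb ER)\le C\eta^{-2}(1+\mathbb ER).$$
The upper bound follows from Claim 1 and the Cauchy–Schwarz inequality, since $\theta/\eta=\lambda^{-2}\eta^{-2}$.

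For (b), note that $\frac12\le\sum_k(h_k(s)-h_k(s'))^2\le2$ for $s\neq s'$. By Lemma 3.4, $\sum_k\sigma_k^2$ lies between $cR/\eta^2$ and $CR/\eta^2$. Summing (a) over $k$ completes the proof. ∎

The second theorem concerns the test. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Uniformly over all admissible models,*
$$\mathbb P\big(\text{a true hypothesis }H_0(\varepsilon)\text{ with }\varepsilon\ge\varepsilon_0\text{ is rejected}\big)\le\alpha+o(1).$$

*(b) Uniformly over these models, $\max_k|B_k-Q_k|=O_{\mathbb P}\big(\sqrt{1+R}/(M\eta)\big)$. Hence, if $a_M\to\infty$, then with probability tending to one the test rejects at all thresholds $\varepsilon\le d_\infty-a_M\sqrt{1+R}/(M\eta)$.*

*(c) Fix $k$, and consider a sequence of admissible models with $\mathbb ER\to\infty$ and $\mathbb ER/(\eta^2\sigma_k^2)=O_{\mathbb P}(1)$. Then, for every $\nu\ge0$,*
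$$\mathbb P\big(B_k>Q_k-\nu\sigma_k/M\big)\longrightarrow\Phi\big(\nu+\Phi^{-1}(\alpha)\big).$$
*For every statistic $\tilde B$ with $\limsup\mathbb P(\tilde B>Q_k)\le\alpha$, the upper limit of the corresponding probability is at most this value. This holds even if $\tilde B$ depends on the true ancestry model.*

The condition in (c) says that the number of switches that change $h_k$ is of order $\mathbb ER$. The probability in (c) is the power against a threshold $\nu$ standard errors below the truth.

*Proof.* We work on the event of Lemma 3.6, on which $R/2\le\hat R\le2R$. In particular, Claim 1 gives $T=o_{\mathbb P}(\delta)$.

**Proof of part (b).** The conditional second moments of $U$ and $U^*$ are at most $C(1+R)/\eta^2$. By Chebyshev's inequality, $U$ and $\xi_k$ are $O_{\mathbb P}(\sqrt{1+R}/\eta)$. The assertion follows from
$$M(B_k-Q_k)=U+T-\xi_k-\delta.\tag{8}$$

**Proof of part (a).** Write $U^*=U^\circ+U'$, where $U^\circ$ contains the first $R^{\rm iso}_{ss'}$ summands of each type. Given $(\omega,O)$, the law of $U^\circ$ equals the law of $U$ given $\omega$.

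The sum $U'$ has at most $2\lambda^{-4}R$ terms. Hence $\mathbb P(|U'|>\delta/2\mid\omega,O)\le C\lambda^{-2}$. It follows that $\xi_k+\delta/2$ is at least the $(1-\alpha-C\lambda^{-2})$-quantile of $U$ given $\omega$. By (8), outside an event of probability $o(1)$, the inequality $B_k>Q_k$ implies that $U$ exceeds this quantile. This holds simultaneously for all $k$.

Let $k^*$ be the smallest maximizer of $Q_k$. Since $k^*$ is a function of $\omega$, conditioning on $\omega$ yields
$$\mathbb P(B_{k^*}>Q_{k^*})\le\alpha+o(1).$$
For $k\ne k^*$ we have $Q_k\le\frac12$. Since $\mathbb ER\le G\le M\eta$ and $M\eta\to\infty$, part (b) shows that all these $B_k$ are below $\varepsilon_0$ with probability tending to one. On that event, a false rejection requires $B_{k^*}>Q_{k^*}$.

**Proof of part (c).** By Lemmas 3.3, 3.4 and 3.6, the sums $U$ and $U^*$ have negligible conditional means and conditional variances $\sigma_k^2(1+o_{\mathbb P}(1))$. The fourth moments of their summands add up to $O(R\eta^{-4})=o_{\mathbb P}(\sigma_k^4)$. Lyapunov's theorem gives $U/\sigma_k\Rightarrow\mathcal N(0,1)$, and $\xi_k/\sigma_k\to-\Phi^{-1}(\alpha)$ in probability. Both $T$ and $\delta$ are $o_{\mathbb P}(\sigma_k)$, so (8) proves the limit.

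For the optimality, condition on $(\mathcal G,O)$ and let $Q^\circ=\mathbb E[Q_k\mid\mathcal G,O]$. By Claim 2, $M(Q_k-Q^\circ)$ is a sum of independent centred terms, one for each clean jump. Let $\varsigma^2$ be the sum of their conditional variances.

Given $\mathcal G$ alone, these conditional variances are independent. By Lemma 3.4, they have means $(h(s)-h(s'))^2\kappa_{ss'}$ and second moments at most $C\eta^{-4}$. Chebyshev's inequality and Claim 2 give $\varsigma/\sigma_k\to1$ in probability. The conditional fourth moments of the terms sum to $O_{\mathbb P}(\eta^{-4}\mathbb ER)=o_{\mathbb P}(\varsigma^4)$. Thus the conditional distribution function of $M(Q_k-Q^\circ)/\varsigma$ converges uniformly to $\Phi$ in probability.

With $y=M(\tilde B-Q^\circ)/\varsigma$, we obtain
$$\mathbb P(\tilde B>Q_k)=\mathbb E\Phi(y)+o(1),\qquad \mathbb P(\tilde B>Q_k-\nu\sigma_k/M)=\mathbb E\Phi(y+\nu)+o(1).$$
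The function $x\mapsto\Phi(\nu+\Phi^{-1}(x))$ is continuous, increasing and concave. Jensen's inequality completes the proof. ∎

**Remark 3.7 (The constant).** The number $\kappa_{ss'}$ is a classical change-point risk. In the Gaussian limit experiment for small changes, the corresponding risk is $16\zeta(3)/(8H_{ss'})^2$, where $\zeta$ is the Riemann zeta function (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). This suggests the approximation $\kappa_{ss'}\approx0.30/H_{ss'}^2$ under weak differentiation. The theorems do not use it.

**Remark 3.8 (Recombination must be treated as random).** The rate in Theorem 2(b) cannot hold conditionally on every path. Fix a design in which $P_{s'}/P_s$ is bounded, and let $j\to\infty$ with $j=o(\sqrt M)$. Start from the constant path $s$ and change each marker to $s'$ independently with probability $j/M$. The $\chi^2$-divergence of the resulting law of the data from the original one is at most $(1+C'j^2/M^2)^M-1\to0$, where $C'$ depends on the design. With probability tending to one, the new path has at most $3j$ switches, while $Q$ has moved by order $j/M$. So no estimator has error $o_{\mathbb P}(j/M)$ uniformly over paths with at most $3j$ switches. In contrast, Theorem 2(b) gives $\sqrt{1+R}/M$.

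## 4 Discussion

We have extended the test for predominant ancestry to linked markers, with the realized proportion as its target. Under (A1)–(A3), the error is governed by the number of ancestry switches and the precision with which each can be located. To first order, knowing the pedigree does not reduce it. The proofs use only a finite state space and the decision-tree structure of inheritance. The same approach may therefore be useful for realized inbreeding and relatedness.

The results are asymptotic. The powers of $\log M$ were chosen to keep the proofs short, and they are too large for marker panels of realistic size. We have not studied practical choices of the window length and thinning factors, and we report no simulations. We also assume a known, homogeneous marker design and the absence of crossover interference. Linkage disequilibrium within the ancestral populations is not covered, and it is the most important remaining obstacle to applications with very dense markers.
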